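# The critical saturation value of long clipped LMS filters with periodic inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LMS filter whose output is clipped at $\pm S$ becomes unstable when $S$ falls below a critical value $S_C$. For independent input samples and a desired signal of unit power, Miyoshi's statistical-mechanical analysis gives $S_C=\sqrt{\pi/2}$. We determine $S_C$ for several classes of inputs of period $P\to\infty$, for a Gaussian random unknown system, at every step size and without the independence assumption. For a repeated block of white Gaussian noise and for maximum-length sequences, $S_C$ tends to an explicit function of the ratio $\delta\in(0,1)$ of tap length to period. This function increases from $\sqrt{\pi/2}$ to infinity. It also applies to equal-amplitude tones on a pseudorandom fraction $\delta$ of the harmonics, when the filter spans whole periods. If the tones fill a band instead, $S_C$ grows like $\sqrt{\log P}$. The bounded cases follow from a universality theorem for $\ell_\infty$ minimization with asymptotically white Gaussian data. It holds for all projections with asymptotically constant diagonal in $(0,1)$ and off-diagonal entries $o(1/\log P)$, and this rate cannot be relaxed to $O(1/\log P)$.

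## I. Introduction

An adaptive filter that drives an amplifier or a loudspeaker needs enough headroom to remain stable. Costa *et al.* [1] found a power threshold for the least-mean-square (LMS) algorithm with a smooth saturation, a Gaussian input, and a small step size. Miyoshi [2] treated hard clipping in the long-filter limit. He obtained a critical level of $\sqrt{\pi/2}$ times the rms value of the desired signal, whatever the step size and the distribution of the independent input samples.

Many inputs of practical interest are periodic. Engine and transformer noise are standard targets of active noise control [3], and acoustic paths are commonly measured with repeated noise or maximum-length sequences [4]. A long random path still produces a Gaussian desired signal, so one might expect the same constant. However, the filter now meets the same input vectors in every period, and the averaging in [1], [2] does not apply.

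The stability question reduces to finding the smallest peak among all signals with a prescribed projection onto a subspace. Lyubarskii and Vershynin [5] bounded this peak by a constant times the rms level for uniformly random subspaces, but lost logarithmic factors for random sets of harmonics. Boche and Farrell [6] showed that no constant bound holds for worst-case data on a positive fraction of the harmonics. Studer *et al.* [7] observed sharp transitions numerically for structured frames.

Universality for structured matrices has been proved for iterative algorithms by Dudeja *et al.* [8], Wang *et al.* [9], and Gorini *et al.* [10], and for strongly convex regression in [11]. These results assume entries of size about $P^{-1/2}$ and describe averages over coordinates. Such averages do not determine a peak, which can be set by a single sample. To our knowledge, the limiting minimum peak was not known for any of the inputs considered here.

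This paper establishes the following results for Gaussian random unknown systems.

- The minimum peak has an explicit universal limit $s(\delta)$ under the entrywise conditions (A1) and (A2) below. The subspace may be deterministic, and the required decay rate is of optimal order.
- The critical value tends to $s(\delta)$ for repeated white Gaussian noise, maximum-length sequences, and pseudorandom multitone inputs. The constant of [2] is the endpoint $s(0+)$.
- For equal-amplitude tones that fill a band, the critical value is unbounded. We find its leading term as the solution of an extremal problem.

Section II defines the model, and Sec. III proves the universality theorem from three propositions. Section IV treats particular inputs, and Sec. V concludes. The remaining proofs are in the appendices.

*Notation:* Vectors and matrices are bold, and scalar functions act on vectors entrywise. The $\ell_p$ norm is $\|\cdot\|_p$, the operator norm is $\|\cdot\|$, and $[X]_p=(\mathbb E|X|^p)^{1/p}$. The variable $Z$ is standard Gaussian. Positive constants $c,C$ may change from line to line.

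## II. Model

Let $u(n)$ be a nonzero real input of period $P$, and let $\mathbf u(n)=[u(n),\dots,u(n-N+1)]^\top$. The unknown system and the adaptive filter have outputs $d(n)=\mathbf g^\top\mathbf u(n)$ and $y(n)=\mathbf w(n)^\top\mathbf u(n)$. As in [2],

$$
e(n)=d(n)-f_S(y(n))+\xi(n),\qquad 
\mathbf w(n+1)=\mathbf w(n)+\mu e(n)\mathbf u(n), \tag{1}
$$

where $f_S(t)=\max(-S,\min(t,S))$ and $\mu>0$. The noise $\xi$ is an independent white Gaussian sequence, possibly of zero variance. The vector $\mathbf w(0)$ is fixed.

Let $\mathbf U$ be the $P\times N$ matrix with rows $\mathbf u(n)^\top$, and let $\boldsymbol\Pi$ be the orthogonal projection onto its column space. The vector $\mathbf g$ is drawn once from a centered Gaussian distribution. Given the input, one period of the desired signal is then

$$\mathbf d=\mathbf U\mathbf g\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma),\qquad \boldsymbol\Pi\boldsymbol\Sigma=\boldsymbol\Sigma .$$

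More generally, consider any sequence of orthogonal projections $\boldsymbol\Pi$ and covariance matrices $\boldsymbol\Sigma=\boldsymbol\Pi\boldsymbol\Sigma$, of sizes $P\to\infty$. Put $\nu=\max_{n\ne m}|\Pi_{nm}|$. We call the sequence *admissible with ratio* $\delta\in(0,1)$ if:

**(A1)** $\max_n|\Pi_{nn}-\delta|\to0$ and $\nu\log P\to0$.

**(A2)** $\|\boldsymbol\Sigma\|$ is bounded and $\max_{n,m}|(\boldsymbol\Sigma-\mathbf I)_{nm}|\to0$.

Condition (A2) makes the desired signal asymptotically white with unit power. The rate in (A1) has the form of Berman's condition for Gaussian maxima [12].

## III. Analysis

Define the seminorm

$$
\|\mathbf x\|_\Pi=\min\{\|\mathbf q\|_\infty:\boldsymbol\Pi\mathbf q=\boldsymbol\Pi\mathbf x\}
=\max\{\mathbf v^\top\mathbf x:\boldsymbol\Pi\mathbf v=\mathbf v,\ \|\mathbf v\|_1\le1\}. \tag{2}
$$

The two expressions agree by linear programming duality. Note that $\|\mathbf x\|_\Pi=\|\boldsymbol\Pi\mathbf x\|_\Pi\le\|\mathbf x\|_\infty$. An elementary drift argument, given in Appendix A, identifies the critical value.

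**Lemma 1.** *Fix the input, $\mathbf g$, and $\mu>0$, and put $S_C=\|\mathbf d\|_\Pi$. If $S>S_C$, then $\sup_n\mathbb E\|\mathbf w(n)\|_2^2<\infty$. If $S<S_C$, then $\liminf_n\|\mathbf w(n)\|_2/n>0$ almost surely.*

For $\delta\in(0,1)$, let $t>0$ solve $\operatorname{erf}(t/\sqrt2)=\delta$, and define

$$
s(\delta)^2=\frac{t(1-\delta)}{\delta\,\mathbb E(|Z|-t)_+}
=\frac{t(1-\delta)}{\delta\left(\sqrt{2/\pi}\,e^{-t^2/2}-t(1-\delta)\right)}. \tag{3}
$$

**Theorem 1.** *For every admissible sequence with ratio $\delta$, and $\mathbf d\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$,*

$$\mathbb E\bigl|\,\|\mathbf d\|_\Pi-s(\delta)\bigr|\to0 .$$

We first evaluate the limit for a uniformly random subspace. This is a standard calculation in conic geometry and is carried out in Appendix B.

**Proposition 1.** *For each $\delta\in(0,1)$, some admissible sequence satisfies $\|\mathbf d\|_\Pi\to s(\delta)$ in probability.*

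To compare different subspaces, we use a smoothed form of alternating projections. Fix $S'>S>0$. Choose an odd $C^1$ function $\varphi$ with $0\le\varphi'\le1$, $|\varphi|\le S'$, and $\varphi(t)=t$ on $[-S,S]$. Put

$$
\mathbf x^1=\mathbf d,\qquad \mathbf x^{k+1}=\mathbf d+(\mathbf I-\boldsymbol\Pi)\varphi(\mathbf x^k),\qquad
\mathbf r^k=\mathbf x^k-\varphi(\mathbf x^k), \tag{4}
$$

and let $\bar{\mathbf r}=K^{-1}\sum_{k=1}^K\mathbf r^k$.

**Proposition 2.** *For fixed $K$, $\varphi$, and $\delta$, there is a number $\epsilon_K\ge0$ such that every admissible sequence with ratio $\delta$ satisfies*

$$\max_n|\mathbb E\bar r_n^2-\epsilon_K^2|\to0 .$$

Appendix C gives the proof. Uniformity in $n$ allows us to apply the next result, which removes a small residual completely at a small cost in peak level.

**Proposition 3.** *For each $\bar\delta\in(0,1)$ there are $\epsilon_0,C>0$ with the following property. Let $P\ge e^8$, $0<\epsilon\le\epsilon_0$, $\max_n\Pi_{nn}\le\bar\delta$, and $\nu\log P\le\epsilon$. Let $\mathbf x\in\mathbb R^P$ be an odd function of a standard Gaussian vector that is $L$-Lipschitz in the Euclidean norms. If $\max_n[x_n]_2\le L\epsilon$, then*

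$$\mathbb E\|\mathbf x\|_\Pi\le CL\epsilon^{1/16}.$$

The proof is in Appendix D. It runs the truncation scheme of [5], with a Gaussian gradient estimate in place of the uncertainty principle used there. This avoids the logarithmic loss.

*Proof of Theorem 1.* Since $\boldsymbol\Pi\mathbf x^k=\mathbf d$, averaging the identities $\mathbf x^k=\varphi(\mathbf x^k)+\mathbf r^k$ gives

$$\|\mathbf d\|_\Pi\le S'+\|\bar{\mathbf r}\|_\Pi. \tag{5}$$

Let $\Delta$ denote the difference between two trajectories of the recursion in (4), with data in the range of $\boldsymbol\Pi$. Orthogonality and $0\le\varphi'\le1$ give

$$
\|\Delta\mathbf x^{k+1}\|_2^2\le\|\Delta\mathbf d\|_2^2+\|\Delta\mathbf x^k\|_2^2-\|\Delta\mathbf r^k\|_2^2. \tag{6}
$$

Sum over $k$ and use $\|\Delta\mathbf x^{K+1}\|_2\ge\|\Delta\mathbf d\|_2=\|\Delta\mathbf x^1\|_2$. It follows that the odd function $\mathbf d\mapsto\bar{\mathbf r}$ is $1$-Lipschitz on that range.

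If $\|\mathbf d\|_\Pi\le S$, a minimizer $\mathbf q$ in (2) is a fixed point of the recursion with zero residual. Comparing with this constant trajectory in (6) gives

$$\|\bar{\mathbf r}\|_2^2\le\|\mathbf d-\mathbf q\|_2^2/K\le S^2P/K. \tag{7}$$

Suppose that one admissible sequence has $\limsup\Pr(\|\mathbf d\|_\Pi\le S)>0$. By Proposition 2 and Gaussian concentration, $\|\bar{\mathbf r}\|_2/\sqrt P\to\epsilon_K$ in probability. Hence (7) forces $\epsilon_K\le S/\sqrt K$.

For any admissible sequence with the same ratio, (5) and Propositions 2 and 3 now give

$$\limsup\mathbb E\|\mathbf d\|_\Pi\le S'+CK^{-1/32}$$

for all large $K$. Letting $K\to\infty$ and $S'\downarrow S$ bounds this upper limit by $S$.

Apply this implication starting from the sequence of Proposition 1, with any $S>s(\delta)$. The given sequence then has $\limsup\mathbb E\|\mathbf d\|_\Pi\le s(\delta)$. Applied in the other direction, it shows that $\Pr(\|\mathbf d\|_\Pi\le S)\to0$ for every $0<S<s(\delta)$. Since the variables are nonnegative, these two statements imply convergence in mean. ∎

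## IV. Results and Discussion

### A. Inputs with a finite critical value

Let $\Lambda=-\Lambda\subset\mathbb Z_P$. In the *multitone model* on $\Lambda$, the input has unit power, and its discrete Fourier transform has constant modulus on $\Lambda$ and vanishes elsewhere. The phases are arbitrary, $N$ is a multiple of $P$, and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I/N)$. With $\zeta=e^{2\pi i/P}$, we have

$$
\Pi_{nm}=\frac1P\sum_{k\in\Lambda}\zeta^{k(n-m)},\qquad \boldsymbol\Sigma=\frac P{|\Lambda|}\boldsymbol\Pi. \tag{8}
$$

**Theorem 2.** *Let $\delta\in(0,1)$. In each of the following cases, $S_C\to s(\delta)$ in probability as $P\to\infty$.*

*(a) One period of the input consists of independent standard Gaussian samples, $N/P\to\delta$, and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I/N)$ is independent of the input.*

*(b) The input is a $\pm1$ maximum-length sequence and $N/P\to\delta$. The $g_j$ are independent centered Gaussians whose variances satisfy $\sum_j\gamma_j=1$ and $\max_j\gamma_j+\sum_j|\gamma_{j+1}-\gamma_j|\le C/N$.*

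*(c) In the multitone model, $|\Lambda|/P\to\delta$ and $\max_{n\not\equiv0}|\sum_{k\in\Lambda}\zeta^{kn}|=o(P/\log P)$.*

*Proof.* Case (c) follows from (8) and Theorem 1. Case (a) is proved in Appendix E.

For (b), choose the sign so that a period sums to $-1$. The product of two distinct shifts is then another shift [4]. Thus $\mathbf U^\top\mathbf U=(P+1)\mathbf I-\mathbf 1\mathbf 1^\top$, and

$$
\boldsymbol\Pi=\frac1{P+1}\left(\mathbf U\mathbf U^\top+\frac{(\mathbf U\mathbf 1)(\mathbf U\mathbf 1)^\top}{P+1-N}\right).
$$

The Fourier sums of $u$ have modulus at most $\sqrt{P+1}$. Expanding the indicator of an interval in Fourier series shows that each sum of at most $P$ consecutive samples is $O(\sqrt P\log P)$. The same bound holds for products of distinct shifts, which proves (A1). Summation by parts gives $\Sigma_{nm}=O(P^{-1/2}\log P)$ for $n\ne m$. Finally, $\Sigma_{nn}=1$ and $\|\boldsymbol\Sigma\|\le C(P+1)/N$, so (A2) holds. ∎

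Case (b) permits decaying and zero-padded impulse responses. By Hoeffding's inequality, case (c) includes random symmetric sets of density $\delta$. By the Gauss sum formula, it also includes the quadratic residues modulo primes $P\equiv1\pmod4$, with $\delta=1/2$.

### B. Relation to the statistical-mechanical theory

In (3), $t/\delta$ increases with $t$, while the Gaussian mean excess $\mathbb E(|Z|-t)_+/(1-\delta)$ decreases. Hence $s$ is strictly increasing, from $\sqrt{\pi/2}$ to infinity.

| $\delta$ | $0+$ | 0.25 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| $s(\delta)$ | 1.25 | 1.36 | 1.50 | 2.09 | 2.87 |

For the inputs of Theorem 2 and any $S$ between $\sqrt{\pi/2}$ and $s(\delta)$, the filter therefore diverges with probability tending to one, however small the step size. Case (b) also shows that adding spare taps can destabilize a filter while the unknown system stays the same.

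The curve is related algebraically to the equations of [2]. With unit powers and no noise, their steady state satisfies

$$ra=1,\qquad \mu\rho^2\bigl(Q\,\mathbb Ef_t(Z)^2-1\bigr)=2(aQ-r).$$

Here $Q$ and $r$ are the macroscopic variables of [2], $\mu\rho^2$ is the normalized step size, $t=S/\sqrt Q$, and $a=\operatorname{erf}(t/\sqrt2)$. Since $a-\mathbb Ef_t(Z)^2=t\,\mathbb E(|Z|-t)_+$, setting $\mu\rho^2=2$ gives $S=s(a)$. Thus the critical ratio $N/P$ equals the fraction of unclipped samples that [2] predicts at normalized step size two.

### C. Inputs for which universality fails

The condition $\nu\log P\to0$ cannot be replaced by $\nu\log P=O(1)$. Fix $A>0$, and let $m\to\infty$ with $m\mid P$ and $\log P\sim Am$. Let $\Lambda$ be the union of $m\mathbb Z_P$ and a random symmetric set of density $\delta$.

By (8) and Hoeffding's inequality, we may choose these sets so that $|\Lambda|/P\to\delta$ and $\nu\le1/m+O(P^{-1/3})$. Then $\limsup\nu\log P\le A$, and all other conditions of admissibility hold. The range of $\boldsymbol\Pi$ contains the indicators of the $P/m$ residue classes modulo $P/m$. Using them in (2) bounds $S_C$ below by the maximum of $P/m$ independent centered Gaussians of variance $(1+o(1))/(m\delta)$. Hence $S_C\ge\sqrt{2A/\delta}-o(1)$ in probability, which exceeds $s(\delta)$ for large $A$.

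Consecutive harmonics give a different order of growth. Let $B$ be a symmetric finite union of closed frequency intervals of positive length, with total length $2\pi\delta$. Define

$$
\kappa(B)=\sup\left\{\frac{\|v\|_2}{\|v\|_1}:\ 0\ne v\in\ell_1(\mathbb Z)\text{ real},\ \hat v=0\text{ outside }B\right\}.
$$

**Theorem 3.** *In the multitone model on $\Lambda=\{k:2\pi k/P\in B\}$,*

$$\frac{S_C}{\sqrt{2\log P}}\to\frac{\kappa(B)}{\sqrt\delta}\quad\text{in probability}.$$

*For $B=[-\pi\delta,\pi\delta]$, the limit lies in $[1/\sqrt3,1]$.*

The proof is in Appendix F. The peak of $\mathbf d$ is at most $(1+o(1))\sqrt{2\log P}$. For such low-pass harmonic noise, the actuator must therefore reach a fixed fraction of the peak, and no fixed multiple of the rms level suffices.

### D. Peak reduction by tone reservation

In real multicarrier transmission, one may place data on $\Lambda$ and choose the other tones to minimize the peak [6]. The optimum is exactly (2). For the sets in Theorem 2(c) and independent Gaussian symbols of equal variance, the optimal peak-to-average power ratio, measured against the data power, thus tends to $s(\delta)^2$.

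For independent equiprobable $\pm1$ symbols in the real Fourier basis, Jensen's inequality bounds the expected optimal peak by $\sqrt{\pi/2}\,s(\delta)+o(1)$. Reserving any positive pseudorandom fraction of the tones therefore gives a bounded peak for typical data, although this is impossible for all data.

## V. Conclusions

For Gaussian random unknown systems, we obtained the exact limiting critical value for three classes of periodic inputs, and a $\sqrt{\log P}$ law for tones that fill a band. The required headroom depends on the tap length and on the arrangement of the harmonics, even when the power and the marginal distribution of the desired signal are fixed. General colored periodic inputs, exact constants for non-Gaussian unknown systems, and the dynamics at $S=S_C$ are not covered.

## Appendix A: Proof of Lemma 1

Constants in this appendix may depend on all parameters of (1). The component of $\mathbf w$ in $\ker\mathbf U$ is constant and does not affect $y$, so we may take it to be zero. Then $\|\mathbf U\mathbf w\|_1\ge c\|\mathbf w\|_2$. Over one period, $\mathbf w$ changes to

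$$\mathbf w'=\mathbf w+\mu\mathbf U^\top(\mathbf d+\boldsymbol\xi-f_S(\mathbf y)).$$

Put $\mathbf v=\mathbf U\mathbf w$. Both $\|\mathbf y-\mathbf v\|_1$ and all coefficient displacements within the period are at most $Y=C(1+\|\boldsymbol\xi\|_1)$. From $tf_S(t)\ge S|t|-S^2$ and (2),

$$\|\mathbf w'\|_2^2\le\|\mathbf w\|_2^2-2\mu(S-S_C)\|\mathbf v\|_1+2\mu\mathbf v^\top\boldsymbol\xi+CY^2.$$

If $S>S_C$, the conditional mean of $\|\mathbf w'\|_2-\|\mathbf w\|_2$ is therefore at most $-c$ for large $\|\mathbf w\|_2$. Since $Y$ has exponential moments, a small $\eta>0$ gives

$$\mathbb E[e^{\eta\|\mathbf w'\|_2}\mid\mathbf w]\le(1-c\eta/2)e^{\eta\|\mathbf w\|_2}+C.$$

This proves stability.

If $S<S_C$, choose $\mathbf v=\mathbf U\mathbf a$ with $\mathbf v^\top\mathbf d>S\|\mathbf v\|_1$. In each period, $\mathbf a^\top\mathbf w$ increases by at least a positive constant plus $\mu\mathbf v^\top\boldsymbol\xi$. The strong law of large numbers gives linear growth. ∎

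## Appendix B: Proof of Proposition 1

The statistical dimension of a closed convex cone $\mathcal C\subset\mathbb R^P$ is $D=\mathbb E\operatorname{dist}^2(\mathbf h,\mathcal C^\circ)$, where $\mathbf h$ is standard Gaussian and $\mathcal C^\circ$ is the polar cone. We use the following consequence of [13, Theorem I]. A uniformly random subspace of dimension $M$ meets $\mathcal C\setminus\{\mathbf 0\}$ with probability tending to one if $(M+D-P)/\sqrt P\to+\infty$, and to zero if this quantity tends to $-\infty$.

Let $\boldsymbol\Pi$ project onto such a subspace with $M=\lfloor\delta P\rfloor$, and let $\mathbf z$ be an independent standard Gaussian vector. By (2), $\|\mathbf z\|_\Pi\ge\lambda>0$ exactly when the subspace contains a nonzero point of

$$\mathcal C=\{\mathbf v:\mathbf v^\top\mathbf z\ge\lambda\|\mathbf v\|_1\}.$$

Its polar is generated by $[-\lambda,\lambda]^P-\mathbf z$. Given $\mathbf z$, we thus have

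$$\frac DP=\mathbb E_{\mathbf h}\inf_{\tau\ge0}\frac1P\sum_n(|h_n+\tau z_n|-\tau\lambda)_+^2 .$$

Put $\Psi(t)=\mathbb E(|Z|-t)_+^2$. The functions being minimized are convex. They converge pointwise in probability to the coercive function

$$F(\tau)=\frac{\Psi(t)}{1-t^2/\lambda^2},\qquad t=\frac{\tau\lambda}{\sqrt{1+\tau^2}}.$$

Their infima therefore converge to $\min F$. These infima are bounded by $\|\mathbf h\|_2^2/P$, so $D/P\to\min F$ in probability.

For $t>0$, the inequality $F\le1-\delta$ is equivalent to

$$\frac{1-\delta}{\lambda^2}\le R(t):=\frac{1-\delta-\Psi(t)}{t^2},$$

and likewise for strict inequalities. This condition forces $t<\lambda$. Gaussian integration by parts gives $\Psi(t)+t\,\mathbb E(|Z|-t)_+=\Pr(|Z|>t)$. Hence

$$R'(t)=2t^{-3}\bigl(\Pr(|Z|>t)-(1-\delta)\bigr).$$

The maximum of $R$ is attained at the $t$ of (3), where it equals $\mathbb E(|Z|-t)_+/t$. Thus $\min F<1-\delta$ for $\lambda>\sqrt\delta\,s(\delta)$, and $\min F>1-\delta$ for $\lambda<\sqrt\delta\,s(\delta)$. It follows that $\mathbf d=\boldsymbol\Pi\mathbf z/\sqrt\delta$ satisfies $\|\mathbf d\|_\Pi\to s(\delta)$ in probability.

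By concentration on the sphere, all entries of $\boldsymbol\Pi-\delta\mathbf I$ are $O(P^{-1/3})$ with probability tending to one. Fubini's theorem now provides deterministic projections with the required properties, with $\boldsymbol\Sigma=\boldsymbol\Pi/\delta$. ∎

## Appendix C: Proof of Proposition 2

We use graph expansions, as in [8]–[10], with estimates that hold at each coordinate.

**Graph sums.** Call a matrix sequence *type 0* if it is $a\mathbf I+b\boldsymbol\Pi+o(1)$, and *type 1* if it is $a\mathbf I+b\boldsymbol\Pi+c\boldsymbol\Sigma+o(1)$. Here $a,b,c$ are real constants, and $o(1)$ refers to the operator norm. In both cases rows and columns have bounded $\ell_2$ norms, diagonal entries converge uniformly, and off-diagonal entries vanish uniformly. Multiplication on either side by a type 0 sequence preserves the type.

Attach such matrices to the oriented edges of a fixed multigraph. The *weight* of a labeling of its vertices by $\{1,\dots,P\}$ is the product of the corresponding entries.

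**Lemma 2.** *Suppose that all degrees are even and that the type 0 edges connect all vertices. Fix a root. The total weight of the labelings with root label $n$ converges, uniformly in $n$, to a constant.*

*Proof.* First let $H$ be any multigraph that becomes 4-edge-connected after adding at most one edge. We count a single vertex as 4-edge-connected. We claim that, with one vertex label fixed,

$$\sum_{\text{nonconstant labelings of }H}|\text{weight}|=o(1)\quad\text{uniformly}. \tag{9}$$

Group the labelings by their pattern of equal labels, and merge vertices accordingly. The labels are now distinct. Remove one nonloop edge, whose entry is $o(1)$. Every partition of the remaining graph into $j\ge2$ parts has at least $2j-2$ crossing edges. By the Tutte–Nash-Williams theorem [14], this implies that it contains two edge-disjoint spanning trees. Bound all other entries by constants and apply the Cauchy–Schwarz inequality to the two trees. The sum of squared weights of each tree is bounded, as one sees by summing from the leaves toward the fixed vertex. This proves (9).

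The lemma follows from (9) for a 4-edge-connected graph. Otherwise, since all cuts have even size, there is a vertex set $W$ that avoids the root and has exactly two boundary edges. Take $W$ minimal, and write these edges as $ax$ and $yb$ with $x,y\in W$.

Every nonempty proper subset of $W$ has at least four boundary edges. Hence the graph induced on $W$ becomes 4-edge-connected when $xy$ is added. Sum its weights with the labels of $x$ and $y$ prescribed, obtaining a matrix $\mathbf B$. Constant labelings contribute $\beta\mathbf I+o(1)$ for some $\beta$. By (9), the rest has absolute row and column sums $o(1)$. Thus $\mathbf B=\beta\mathbf I+o(1)$ in operator norm.

Replace $W$ and its boundary edges by one edge $ab$ carrying $\mathbf M_{ax}\mathbf B\mathbf M_{yb}$. At least one boundary edge has type 0. If both do, so does the new edge. If only one does, the new edge has type 1, and no type 0 path between outside vertices used $W$. The hypotheses are preserved, and induction on the number of vertices finishes the proof. ∎

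**Diagrams.** A *diagram* is a multigraph with edges carrying $\boldsymbol\Pi$ or $\boldsymbol\Sigma$, in which the $\boldsymbol\Pi$ edges connect all vertices. Its vertices also carry some legs and a total of one or two marks. At every vertex, the total number of edge ends, legs, and marks must be even. A leg at label $n$ contributes a factor $d_n$.

Summing weights with the marked labels prescribed gives a random vector for one mark and a random matrix for two marks. The matrix is diagonal if both marks lie on one vertex. Gluing shows that products of matrix diagrams are diagrams. The diagonal part of a matrix diagram and the entrywise product of an even number of vector diagrams are diagonal diagrams. By Wick's formula and Lemma 2, the expected entries of a diagonal diagram converge uniformly to a constant.

Measure a random vector by $\max_n[x_n]_p$, and a random matrix by $\max_n[\|\mathbf Y_{n\cdot}\|_2]_p$. Call a sequence *approximable* if, for every $p\ge2$ and $\epsilon>0$, it is eventually within $\epsilon$ of a fixed finite linear combination of diagrams. We need three closure properties.

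*(i)* Suppose that $\mathbf x^1,\dots,\mathbf x^k$ are approximable with uniformly sub-Gaussian entries, and that $\psi$ is even, continuous, and of polynomial growth. Then $\operatorname{diag}\psi(\mathbf x^1,\dots,\mathbf x^k)$ is approximable. Indeed, the weighted Weierstrass theorem gives an even polynomial $h$ with $|\psi(\mathbf t)-h(\mathbf t)|\le\epsilon e^{\|\mathbf t\|_1}$. The claim for $h$ follows from Hölder's inequality.

*(ii)* Suppose that $\mathbf Y$ and $\mathbf D$ are approximable, with $\mathbf D$ diagonal and $\|\mathbf D\|\le1$. Then $\mathbf Y\boldsymbol\Pi$ and $\mathbf Y\mathbf D$ are approximable. Only the second product needs an argument. First choose an approximant $\tilde{\mathbf Y}$, and write

$$\mathbf Y\mathbf D-\tilde{\mathbf Y}\tilde{\mathbf D}=(\mathbf Y-\tilde{\mathbf Y})\mathbf D+\tilde{\mathbf Y}(\mathbf D-\tilde{\mathbf D}),$$

with $\tilde{\mathbf D}$ diagonal. The first term is small. The squared norm of the second is at most

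$$\max_n\sum_m[\tilde Y_{nm}]_{2p}^2\ \cdot\ \max_m[D_{mm}-\tilde D_{mm}]_{2p}^2 .$$

By Gaussian hypercontractivity, the first factor is at most $C\max_n\mathbb E(\tilde{\mathbf Y}\tilde{\mathbf Y}^\top)_{nn}$, which is bounded. Now choose $\tilde{\mathbf D}$ to make the product small.

*(iii)* An odd, $C^1$, Lipschitz function $\mathbf x(\mathbf d)$ is approximable if its Jacobian is. We use the Maurey–Pisier interpolation [15]. For an independent copy $\mathbf d'$ of $\mathbf d$, put

$$
\mathcal I\mathbf Y=\int_0^{\pi/2}\mathbb E_{\mathbf d'}\bigl[\mathbf Y(\mathbf d\sin\theta+\mathbf d'\cos\theta)\,(\mathbf d\cos\theta-\mathbf d'\sin\theta)\bigr]\,\mathrm d\theta .
$$

Then $\mathcal I\nabla\mathbf x=\mathbf x-\mathbb E\mathbf x=\mathbf x$. The two Gaussian vectors in the integrand are independent, so

$$[(\mathcal I\mathbf Y)_n]_p\le2\sqrt{p\|\boldsymbol\Sigma\|}\,[\|\mathbf Y_{n\cdot}\|_2]_p. \tag{10}$$

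By Wick's formula in $\mathbf d'$, the map $\mathcal I$ takes a matrix diagram to a fixed combination of vector diagrams. This proves (iii).

**Application to (4).** The vector $\mathbf x^1=\mathbf d$ is a diagram. The Jacobians satisfy

$$\mathbf J_1=\mathbf I,\qquad\mathbf J_{k+1}=\mathbf I+(\mathbf I-\boldsymbol\Pi)\operatorname{diag}(\varphi'(\mathbf x^k))\mathbf J_k .$$

Hence $\|\mathbf J_k\|\le k$, and the entries of the odd function $\mathbf x^k$ are uniformly sub-Gaussian. Expanding $\mathbf J_{k+1}$ as a sum of products and applying (i)–(iii) shows by induction that every $\mathbf x^k$ is approximable.

By (i), $\operatorname{diag}(\bar r_n^2)$ is approximable, so $\mathbb E\bar r_n^2$ converges uniformly to a constant. Two admissible sequences with the same ratio can be interleaved into one. They therefore give the same constant. ∎

## Appendix D: Proof of Proposition 3

Scale so that $L=1$, and put $p_0=\log P$. For a Lipschitz function $F$ of a standard Gaussian vector, the Maurey–Pisier inequality (10) reads

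$$[F-\mathbb EF]_p\le2\sqrt p\,[\|\nabla F\|_2]_p,\qquad p\ge2. \tag{11}$$

For levels $\theta_k>0$ to be chosen, define

$$\mathbf x^0=\mathbf x,\qquad\mathbf x^{k+1}=\boldsymbol\Pi\bigl(\mathbf x^k-f_{\theta_k}(\mathbf x^k)\bigr).$$

Every $\mathbf x^k$ is odd and $1$-Lipschitz. The triangle inequality gives

$$\|\mathbf x\|_\Pi\le\sum_{k<K}\theta_k+\|\mathbf x^K\|_\infty. \tag{12}$$

We have $|x_n^{k+1}|\le\bar\delta|x_n^k|+|F_n|$, where

$$F_n=\sum_{m\ne n}\Pi_{nm}\bigl(x_m^k-f_{\theta_k}(x_m^k)\bigr)$$

has mean zero. Let $\chi(t)=\min\{1,(2|t|/\theta_k-1)_+\}$. Since the Jacobian of $\mathbf x^k$ has norm at most one, almost everywhere

$$\|\nabla F_n\|_2\le G_n:=\Bigl(\sum_{m\ne n}\Pi_{nm}^2\,\chi(x_m^k)^2\Bigr)^{1/2}.$$

The function $G_n$ is $(2\nu/\theta_k)$-Lipschitz. Since $\sum_m\Pi_{nm}^2\le1$, Markov's inequality gives

$$\mathbb EG_n\le\max_m\Pr(|x_m^k|>\theta_k/2)^{1/2}\le\max_m(2[x_m^k]_8/\theta_k)^4 .$$

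Put $a_k(p)=\max_n[x_n^k]_p/\sqrt p$. Apply (11) first to $G_n$ and then to $F_n$. For $2\le p\le p_0$ and an absolute constant $C_0$, we obtain

$$
a_{k+1}(p)\le\bar\delta\,a_k(p)+C_0\left(\frac{a_k(8)}{\theta_k}\right)^4+\frac{8\nu\sqrt{p_0}}{\theta_k}. \tag{13}
$$

By (11), $a_0(p)\le2$ for all $p\ge2$. Also $\mathbb Ex_n^8\le[x_n]_2[x_n]_{14}^7$, so $a_0(8)\le\sigma_0:=C_1\epsilon^{1/8}$ for an absolute constant $C_1\ge1$. Set

$$
b=\frac{1+\bar\delta}2,\qquad\sigma_k=\sigma_0b^k,\qquad
\theta_k=\sqrt{\sigma_k}+\frac{16\nu\sqrt{p_0}}{(b-\bar\delta)\sigma_k}.
$$

Choose $\epsilon_0$ so that $\sigma_0\le1$ and $C_0\sigma_0\le(b-\bar\delta)/2$. Whenever $a_k(8)\le\sigma_k$, the last two terms of (13) total at most $(b-\bar\delta)\sigma_k$. Induction gives

$$a_k(8)\le\sigma_k,\qquad a_k(p_0)\le2b^k .$$

Let $K$ be the first integer with $b^K\le\epsilon^{1/16}/\sqrt{p_0}$. Then

$$\mathbb E\|\mathbf x^K\|_\infty\le P^{1/p_0}\sqrt{p_0}\,a_K(p_0)\le2e\,\epsilon^{1/16}.$$

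Summing two geometric series and using $\nu p_0\le\epsilon$ gives

$$\sum_{k<K}\theta_k\le C\sqrt{\sigma_0}+\frac{C\nu p_0}{\sigma_0\epsilon^{1/16}}\le C\epsilon^{1/16}.$$

The result follows from (12). ∎

## Appendix E: Proof of Theorem 2(a)

Bounds on functions of the input in this appendix hold with probability tending to one. Write the unitary Fourier coefficients of $u$ as $\sqrt{\beta_k}e^{i\phi_k}$. For $0<k<P/2$, the $\beta_k$ are unit exponential variables, the $\phi_k$ are uniform, and all are independent.

**Entries of the projection.** For fixed $\lambda\ge0$, put

$$\mathbf H_\lambda=\mathbf U(\mathbf U^\top\mathbf U+\lambda P\mathbf I)^{-1}\mathbf U^\top,$$

so that $\mathbf H_0=\boldsymbol\Pi$. We claim that there are deterministic numbers $h_\lambda$, depending on $P$, with

$$\max_{n,m}|(\mathbf H_\lambda-h_\lambda\mathbf I)_{nm}|=O(P^{-1/4}). \tag{14}$$

In the Fourier basis, $\mathbf H_\lambda$ has entries $e^{i(\phi_k-\phi_l)}M_{kl}$, where $\mathbf M=\mathbf D\mathbf T\mathbf D$. Here $\mathbf D=\operatorname{diag}\sqrt{\beta_k/(\beta_k+\lambda)}$, and $\mathbf T$ projects onto the span of the vectors $(\sqrt{\beta_k+\lambda}\,\zeta^{-kj})_k$ for $0\le j<N$.

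Given $\beta$ and the at most two real Fourier coefficients, each entry of $\mathbf H_\lambda$ is $CP^{-1/2}$-Lipschitz in the phases. Concentration gives, uniformly,

$$(\mathbf H_\lambda)_{nm}=\frac1P\sum_kM_{kk}\zeta^{k(n-m)}+O(P^{-1/3}).$$

Changing one pair $\beta_{\pm k}$ changes $\mathbf M$ by a matrix of bounded rank and norm. By the bounded differences inequality, these sums are all within $O(P^{-1/3})$ of their means. It remains to show that $\mathbb EM_{kk}$ is nearly constant.

We use the classical localization argument for Christoffel functions. With the maximum taken over nonzero complex polynomials,

$$M_{kk}=m_k(\beta,N):=\max_{\deg q<N}\frac{\beta_k|q(\zeta^k)|^2}{\sum_l(\beta_l+\lambda)|q(\zeta^l)|^2}.$$

Let $\beta'$ consist of independent unit exponentials on all of $\mathbb Z_P$, equal to $\beta$ for $0<k<P/2$. By rotation, $c_N=\mathbb Em_k(\beta',N)$ does not depend on $k$. Taking traces shows that $0\le c_{N+1}-c_N\le1/P$.

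With probability $1-O(1/P)$, all ratios $\beta_l/\beta_l'$ lie in $[P^{-4},P^4]$. Suppose that $P^{2/3}\le k\le P/2-P^{2/3}$, and put $\ell=\lceil P^{3/4}\rceil$. Multiply a trial polynomial $q(X)$ by $((1+X\zeta^{-k})/2)^\ell$. This factor equals one at $\zeta^k$ and has modulus at most one on the circle. Its modulus is at most $\exp(-cP^{1/12})$ wherever the two sets of weights differ. Hence

$$m_k(\beta',N-\ell)\le m_k(\beta,N)\le m_k(\beta',N+\ell).$$

Using the symmetry $k\mapsto-k$, we get $\mathbb EM_{kk}=c_N+O(P^{-1/4})$ for all but $O(P^{2/3})$ indices. This proves (14). Since $\operatorname{tr}\boldsymbol\Pi=N$, it also proves (A1).

**Truncation of the covariance.** The norm of $\boldsymbol\Sigma=\mathbf U\mathbf U^\top/N$ need not be bounded. Fix a large integer $J$, put $\lambda=e^J$, and let $\mathbf Y=\lambda P(\mathbf U^\top\mathbf U+\lambda P\mathbf I)^{-1}$. Given the input, write $\mathbf g=\mathbf g'+\mathbf g''$, with independent Gaussian terms of covariances $\mathbf Y/N$ and $(\mathbf I-\mathbf Y)/N$.

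The covariance of $\mathbf U\mathbf g'$ is $(\lambda P/N)\mathbf H_\lambda$. It has bounded norm and, by (14), equals $b\mathbf I+o(1)$ entrywise for a deterministic $b$. Since $\Sigma_{nn}\to1$ uniformly, each coordinate of $\mathbf U\mathbf g''$ has variance $1-b+o(1)$. The average of these variances is at most

$$\frac{\operatorname{tr}[(\mathbf U^\top\mathbf U)^2]}{\lambda NP^2}\le\frac{\sum_k\beta_k^2}{\lambda N}\le Ce^{-J}.$$

Thus $|1-b|\le Ce^{-J}+o(1)$. Theorem 1, applied conditionally on the input, gives $\|\mathbf U\mathbf g'\|_\Pi-\sqrt b\,s(\delta)\to0$ in probability.

For each integer $j\ge J$, let $\mathbf x_j$ be the part of $\mathbf U\mathbf g''$ on the frequencies with $j\le\beta_k<j+1$. Only $j\le3\log P$ occur, and the fraction of such frequencies is at most $e^{-j}+P^{-1/3}$. The covariance of $\mathbf g''$ is at most $\mathbf I/N$. By Parseval's identity, Proposition 3 therefore applies to $\mathbf x_j$ with

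$$L=C\sqrt j,\qquad\epsilon=C(e^{-j/2}+P^{-1/6}).$$

The remainder $\mathbf U\mathbf g''-\sum_j\mathbf x_j$ has Lipschitz constant at most $C\sqrt J$. By the triangle inequality, its coordinates have standard deviation at most $C\sqrt Je^{-J/2}+o(1)$. Applying Proposition 3 to it as well and summing gives

$$\mathbb E\bigl[\|\mathbf U\mathbf g''\|_\Pi\mid u\bigr]\le C\sqrt J\,e^{-J/32}+o(1).$$

Let $P\to\infty$ and then $J\to\infty$. ∎

## Appendix F: Proof of Theorem 3

The argument localizes near the largest samples, in the spirit of Sen and Virág [16]. By (8), we may take $S_C=\sqrt{P/|\Lambda|}\,\|\mathbf z\|_\Pi$ with $\mathbf z$ standard Gaussian. Extend vectors periodically, and put $T=\sqrt{2\log P}$. For fixed $\ell$, a union bound shows that the largest $\ell_2$ norm of $2\ell+1$ consecutive samples of $\mathbf z$ is at most $(1+o(1))T$ in probability.

*Lower bound.* Let $v$ have spectrum in $B$ and $\|v\|_1=1$. The periodization of each translate of $v$ is feasible in the maximum in (2). Choose $\ell$ with $\sum_{|j|>\ell}|v_j|\le\epsilon$. Disjoint translates of the truncated sequence give $\lfloor P/(2\ell+1)\rfloor$ independent Gaussian inner products. Hence

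$$\|\mathbf z\|_\Pi\ge(\|v\|_2-2\epsilon-o(1))T.$$

*Upper bound.* Choose a Fejér sequence $F\ge0$ on $\mathbb Z$ with sum one and spectrum in $[-\epsilon,\epsilon]$. Choose $\ell$ with $\sum_{|j|>\ell}F_j\le\epsilon$. For $\mathbf v$ in the range of $\boldsymbol\Pi$, put $v_j^{(n)}=v_jF_{j-n}$. These sequences have spectrum in the closed $\epsilon$-neighborhood $B_\epsilon$ of $B$, and

$$\sum_{n=0}^{P-1}\|v^{(n)}\|_1=\|\mathbf v\|_1,\qquad\mathbf v^\top\mathbf z=\sum_{n=0}^{P-1}\sum_{j\in\mathbb Z}v_j^{(n)}z_j .$$

Apply the Cauchy–Schwarz inequality on $|j-n|\le\ell$, and bound $|z_j|$ by its maximum elsewhere. This gives

$$\|\mathbf z\|_\Pi\le(\kappa(B_\epsilon)+\epsilon+o(1))T.$$

It remains to show that $\kappa_+=\lim_{\epsilon\downarrow0}\kappa(B_\epsilon)$ equals $\kappa(B)$. Take $v^i$ with spectrum in $B_{1/i}$, $\|v^i\|_1=1$, and $\|v^i\|_2\to\kappa_+>0$. Since $\|v^i\|_\infty\ge\|v^i\|_2^2$, a subsequence of suitable translates converges pointwise to some $v\ne0$ with spectrum in $B$. Put $a=\|v\|_1\in(0,1]$. Then

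$$\|v^i-v\|_1\to1-a,\qquad\|v^i\|_2^2-\|v^i-v\|_2^2\to\|v\|_2^2 .$$

Consequently $\kappa_+^2\le\kappa(B)^2a^2+\kappa_+^2(1-a)^2$, which implies $\kappa_+\le\kappa(B)$.

Finally, Parseval's identity gives $\kappa(B)^2\le\delta$. For the low-pass band, the nonnegative sequence with $\hat v(\omega)=(1-|\omega|/(\pi\delta))_+$ has $\|v\|_1=1$ and $\|v\|_2^2=\delta/3$. ∎
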